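# Pruned and unpruned tabling of logic programs: an exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that two standard ways of pruning tabled evaluation give speed-ups which no change of the program can replace. The problem considered is to compare the value of an acyclic min–max network with a threshold, where the weights are binary and the network is given as a set of facts. One definite program solves it in polynomial time if completed tables keep only their most general answers. Another does so if a ground call is abandoned at its first answer. Under variant tabling without pruning, every definite program for the problem needs time $2^{n^{\varepsilon}}$ on infinitely many inputs, $n$ being the input length. This holds for the Prolog selection rule, and for any polynomial-time rule that does not inspect the facts.

The main step is a lower bound for circuits. We exhibit a polynomial-time Boolean function which has polynomial-size monotone real circuits, built from min, max, addition and one threshold test, but needs monotone Boolean circuits of size $2^{n^{\Omega(1)}}$.

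## 1 Introduction

This paper asks whether the efficiency gained by pruning can always be gained instead by writing a better program. We consider definite programs under tabled evaluation, and show that it cannot.

Drabent [2016] gives methods for proving that a program is correct and complete w.r.t. an approximate specification, and that it stays complete when its search trees are pruned. Efficiency motivates both themes. Pruning saves time, and efficient programs often define larger relations than were asked for. The evidence, however, consists of particular programs. A program that is fast with pruning and slow without it does not show that pruning is needed. Another program for the same specification, with other predicates and data structures, might be fast without it. This looks especially plausible under tabling, which already removes repeated work.

We study two kinds of pruning that preserve the completeness of every program. *Answer subsumption* drops the answers that are instances of other answers. *Early completion* stops the evaluation of a ground call once it has succeeded. We present a natural problem, with input given as facts, for which either of them suffices for polynomial time. Without pruning, all definite programs for it need exponential time (Th. 3.3). The lower bound assumes nothing about the meaning of auxiliary predicates.

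The proof translates unpruned evaluation into monotone Boolean circuits. The standard exponential lower bounds for such circuits are of no use here, as they carry over to monotone *real* circuits, for which our problem is easy. We therefore prove a lower bound that distinguishes the two models (Th. 5.1). To our knowledge, the only published superpolynomial gap between them comes from a counting argument, which gives no explicit function.

**Preliminaries.** For standard notions see Apt [1997]. Programs are finite sets of definite clauses. $\mathcal{HB}$ is the Herbrand base, and $\mathcal M_P$ is the least Herbrand model of $P$. Following Drabent [2016], $P$ is *fully correct* w.r.t. an *approximate specification* $S_{compl},S_{corr}$ when $S_{compl}\subseteq\mathcal M_P\subseteq S_{corr}$.

A *monotone circuit* is an acyclic circuit made of inputs, Boolean constants, and binary AND and OR gates. Its size is the number of all of these. In a *monotone real circuit* a gate may compute any nondecreasing real function of at most two arguments.

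Bits of numbers are numbered from the least significant one, bit 0. We write $a\sqsubseteq b$ when each bit set in $a$ is set in $b$. If bit $j$ of $b$ is set, let $low(b,j)$ be $b$ with bit $j$ cleared and all lower bits set. Otherwise let $low(b,j)=b$. Then

$$low(b,j)\le b,\qquad\text{and if } a\le b<2^\ell \text{ then } a\sqsubseteq low(b,j)\text{ for some } j\in\{0,\dots,\ell\}.\tag{1}$$

(Take $j=\ell$ if $a=b$, and otherwise the highest bit at which they differ.)

**Organization of the paper.** Section 2 defines the evaluation methods. Section 3 introduces the problem and states the main theorem. Section 4 presents the two programs. Section 5 proves the lower bound for circuits, and Section 6 applies it to programs. Related work, remarks and conclusions follow. The appendix proves two lemmas.

## 2 Tabling and pruning

This section describes the evaluation of a ground atomic query $Q$ for a program $P\cup D$. The program $P$ is fixed, and the input $D$ is a set of ground facts.

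**Definition 2.1.** *Variant tabling* derives *items*. An item is a fact of $D$, a call $call(A)$, or a partly solved clause $\langle A: H\gets \vec B\rangle$ for a call $A$. Items are identified up to renaming of variables. The initial items are $call(Q)$ and the facts of $D$. The rules, with premises renamed apart, are as follows.

1. From $call(A)$ and a clause $H\gets\vec B$ of $P\cup D$ derive $\langle A:(H\gets\vec B)\theta\rangle$, where $\theta$ is an mgu of $A$ and $H$.
2. From $\langle A:H\gets B,\vec B\rangle$ derive $call(B)$.
3. From $\langle A:H\gets B,\vec B\rangle$ and $\langle B':H'\gets\;\rangle$, where $B'$ is a variant of $B$, derive $\langle A:(H\gets\vec B)\theta\rangle$, where $\theta$ is an mgu of $B$ and $H'$.

The query succeeds when $\langle Q:Q\gets\;\rangle$ is derivable. The *cost* of a successful query is the least total length of the items in a derivation of this item. The cost of any other query is the total length of all derivable items.

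This measure is generous to the program. An evaluation may stop at the first answer to $Q$, and it is credited with the luckiest order of work.

When no call depends on itself, tabling can be carried out by *memoized evaluation*. To evaluate a call $A$ not met before (up to renaming), try the clauses in order. Solve each body from left to right, evaluating the selected atom recursively and then resolving with each of its stored answers. Finally store the resulting instances of $A$ as its *table*. Thus a table is used only when it is complete, as under local scheduling [Freire et al. 1998].

**Definition 2.2.** Memoized evaluation uses *answer subsumption* if, before a table is stored, each answer that is a proper instance of another one is removed. It uses *early completion* if the evaluation of a ground call ends as soon as the call has an answer.

Unlike the cut, these kinds of pruning need no completeness proof for each program.

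**Proposition 2.3.** *Suppose that memoized evaluation of a call $A$ terminates, with either kind of pruning. Then the ground instances of the stored answers are exactly the ground instances of $A$ in $\mathcal M_{P\cup D}$.*

*Proof.* Stored answers are correct by soundness of resolution. For the converse we use induction on the order in which tables are stored. A ground instance $H\in\mathcal M_{P\cup D}$ of $A$ is the head of a ground clause instance with its body in $\mathcal M_{P\cup D}$. By the inductive assumption and lifting, solving this clause yields an answer of which $H$ is an instance. Subsumption keeps an answer at least as general. Early completion skips work only when $A$ itself is stored. ∎

## 3 Weighted networks

This section defines the problem and states the main result. An *$\ell$-word* is a list of $\ell$ bits, the most significant first. We identify it with the number it denotes.

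**Definition 3.1.** A *network* $D$ of word length $\ell\ge1$ consists of the fact $zero([0,\dots,0])$, with $\ell$ zeros, and finitely many facts

$$leaf(v),\qquad arc(v,u,w),\qquad fork(v,u_1,u_2).$$

Here $w$ is an $\ell$-word, and $v,u,u_1,u_2$ are constants called *nodes*. The graph with the edges from $v$ to $u,u_1,u_2$ must be acyclic. The three kinds of facts *offer* to $v$, respectively,

$$0,\qquad w+value(u),\qquad \min(value(u_1),value(u_2)).$$

The greatest offer to $v$ is $value(v)$. If there is none, $value(v)=-\infty$.

So a network is a finite game, in which one player chooses facts and the other chooses branches of forks. We use the approximate specification

$$S^D_{compl}=\{\,ge(v,t)\mid value(v)\ge t\,\},\qquad S^D_{corr}=\mathcal{HB}\setminus\{\,ge(v,t)\mid value(v)<t\,\},$$

where $v$ ranges over the nodes and $t$ over the $\ell$-words. It says nothing about other atoms. A program $P$ *solves the network problem* if $P\cup D$ is fully correct w.r.t. this specification for every network $D$. An *instance* of the problem is a network $D$ with a query $ge(v,t)$. We write $\|D\|$ for the length of $D$.

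**Example 3.2.** Let `monus(T,W,T1)` compute the $\ell$-word $\max(T-W,0)$. The obvious solution is

```
ge(V,T) :- leaf(V), zero(T).
ge(V,T) :- fork(V,U1,U2), ge(U1,T), ge(U2,T).
ge(V,T) :- arc(V,U,W), monus(T,W,T1), ge(U,T1).
```

Consider a chain ending in a leaf, whose $j$-th link consists of two arcs with weights $0$ and $2^j$, for $0\le j<\ell-1$. The query for its first node with $t=2^\ell-1$ fails, after $2^{\ell-1}$ distinct calls for the last node. Neither kind of pruning helps this program.

**Theorem 3.3.**

1. *There is a program that solves the network problem, and whose memoized evaluation with answer subsumption takes polynomial time on every instance.*
2. *The same holds with early completion in place of answer subsumption.*
3. *There is an $\varepsilon>0$ such that, for every program that solves the network problem, variant tabling has cost at least $2^{\|D\|^\varepsilon}$ on infinitely many instances.*

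Parts 1 and 2 are proved in the next section, and part 3 in Section 6.

## 4 Programs for pruned tabling

### 4.1 Answer subsumption

A definite program cannot state that a node has exactly a given value, since further facts may raise the value. It can only state that each smaller number is a lower bound. We let a few non-ground answers state this for all those numbers.

A *pattern* is a list of zeros and distinct variables. A set of patterns *describes* the bit vectors that are instances of its members. Replacing the variables of a pattern by ones gives its greatest vector. One pattern is an instance of another iff their greatest vectors are ordered by $\sqsubseteq$. Hence the most general patterns of a set correspond one to one to the $\sqsubseteq$-maximal vectors that it describes. By (1), an initial segment of the $\ell$-bit numbers has at most $\ell+1$ maximal vectors.

Patterns are written with the least significant bit first. For instance, $[X,0,Y]$ and $[X,Y,0]$ describe the numbers $0,\dots,5$.

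Program SUB consists of the clauses

```
ge(V,T)  :- val(V,Z), rev(T,[],Z).

val(V,Z) :- leaf(V), zero(Z).
val(V,Z) :- fork(V,U1,U2), val(U1,Z), val(U2,Z2), Z = Z2.
val(V,Z) :- arc(V,U,W), sum(U,W,0,[],Z,[]).

sum(U,[],0,Y,Z,Z)     :- val(U,Y1), Y = Y1.
sum(U,[B|W],C1,Y,Z,H) :- sum(U,W,C,[A|Y],Z,[E|H]), step(A,B,C,E,C1).

rev([],Z,Z).
rev([B|T],R,Z) :- rev(T,[B|R],Z).
X = X.
```

and of the following facts, for $a,b\in\{0,1\}$ and $c,c'\in\{-1,0,1\}$:

$$step(a,b,c,0,c')\ \text{ if } a+b+c=2c',\qquad step(a,b,c,E,c')\ \text{ if } a+b+c>2c'.$$

Here $E$ is a variable. So $step(a,b,c,e,c')$ holds for a bit $e$ iff $e+2c'\le a+b+c$.

*Proof of Th. 3.3(1).* Each call for $val$ has the form $val(v,Z)$ with $Z$ a variable. Each call for $sum$ has the form

$$sum(u,\ w_{<i},\ C,\ [A_i,\dots,A_{\ell-1}],\ Z,\ [E_i,\dots,E_{\ell-1}]).\tag{2}$$

Here $w_{<i}$ consists of the $i$ lowest bits of the weight $w$ of an arc to $u$. The capitals are distinct variables, except that $C=0$ for $i=\ell$. As the network is acyclic, no call depends on itself.

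Let $m_v=\min(value(v),2^\ell-1)$. We prove two claims by induction on the order of evaluation.

(i) The answers for $val(v,Z)$ bind $Z$ to patterns which describe $\{z\mid 0\le z\le m_v\}$.

(ii) Each answer for (2) binds $C$ to some $c\in\{-1,0,1\}$, where $c=0$ if $i\in\{0,\ell\}$. It binds $Z$ to $[e_0,\dots,e_{i-1},E_i,\dots,E_{\ell-1}]$, and leaves $E_i,\dots,E_{\ell-1}$ distinct and unbound. Its fourth argument followed by $e_0,\dots,e_{i-1}$ is a pattern not containing these variables. For each such $c$, the patterns describe the set $R_{i,c}$ of those pairs $(y',z)$, with $y'<2^{\ell-i}$ and $z<2^i$, for which some $y<2^i$ satisfies

$$2^iy'+y\le m_u\qquad\text{and}\qquad z+2^ic\le y+w_{<i}.$$

The stated form of the answers is preserved by each clause. In particular, $step$ may bind $A$ to 1, but $A$ does not occur in the head.

For $i=0$, claim (ii) is claim (i) for $u$. For the step from $i$ to $i+1$, let $y,z<2^i$, let $a,e$ be bits, and let $b$ be bit $i$ of $w$. Then

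$$(2^ie+z)+2^{i+1}c'\le(2^ia+y)+(2^ib+w_{<i})$$

holds iff, for some $c\in\{-1,0,1\}$, both $z+2^ic\le y+w_{<i}$ and $e+2c'\le a+b+c$. For "if", add the first inequality to $2^i$ times the second. For "only if", take $c=\lfloor (y+w_{<i}-z)/2^i\rfloor$, which is $0$ when $i=0$. So the recursive clause for $sum$ produces exactly $R_{i+1,c'}$.

For (i), note that $R_{\ell,0}$ consists of the $z<2^\ell$ with $z\le m_u+w$. Unifying two patterns intersects the sets they describe, and distinct clause instances contribute a union. Subsumption does not change a described set. This proves both claims. By (i) and Prop. 2.3, SUB solves the network problem.

By (i), a table for $val$ has at most $\ell+1$ answers. If $m_u=-\infty$ then $R_{i,c}$ is empty. Otherwise write $m_u=2^im'+m''$ with $0\le m''<2^i$. Then

$$R_{i,c}=\{y'<m'\}\times\{z\le 2^i-1+w_{<i}-2^ic\}\ \cup\ \{y'\le m'\}\times\{z\le m''+w_{<i}-2^ic\}.$$

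This is a union of two products of initial segments. So a table for $sum$ has at most $3\cdot2(\ell+1)^2$ answers.

There is at most one call for $val$ per node, and there are at most $\ell+1$ calls for $sum$ per arc. Each clause body combines at most four tables of polynomial size. Hence the calls for the remaining predicates are polynomially many, and each of them takes polynomial time. ∎

### 4.2 Early completion

Our second program precedes each call of Ex. 3.2 by a binary search. Program LAZY is

```
ge(V,T) :- scan(V,[],T).

scan(V,P,[])    :- rev(P,[],T), probe(V,T).
scan(V,P,[0|R]) :- mid(P,R,T), probe(V,T).
scan(V,P,[0|R]) :- scan(V,[0|P],R).
scan(V,P,[1|R]) :- mid(P,R,T), probe(V,T), scan(V,[1|P],R).

probe(V,T) :- leaf(V), zero(T).
probe(V,T) :- fork(V,U1,U2), ge(U1,T), ge(U2,T).
probe(V,T) :- arc(V,U,W), monus(T,W,T1), ge(U,T1).
```

The list `P` holds a prefix $p$ of the threshold, reversed. Procedure `mid(P,R,T)` returns the word $p\,1\,0\cdots0$, with as many trailing zeros as `R` has elements. For `mid`, `monus` and `rev` we take the usual structurally recursive definite procedures. They return one ground answer for ground inputs, in polynomial time.

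*Proof of Th. 3.3(2).* All calls for $ge$, $scan$ and $probe$ are ground, and none depends on itself. We show by induction along the network that both $probe(v,t)$ and $ge(v,t)$ succeed iff $value(v)\ge t$.

For $probe$ this follows from Df. 3.1 and the inductive assumption, as values are nonnegative or $-\infty$. A successful scan for $t$ ends with a successful probe of $t$ or of a greater word, so $value(v)\ge t$. Conversely, if $value(v)\ge t$ then the scan succeeds by its first, third and fourth clauses, which probe only words not exceeding $t$. Thus, by Prop. 2.3, LAZY solves the network problem.

Let $m_v$ be the $\ell$-word $\max(0,\min(value(v),2^\ell-1))$. We claim that in each call of $scan$ for $v$ the prefix $p$ is a prefix of $m_v$. This is true of the empty prefix. Due to early completion, the third clause is tried only if the probe of $p\,1\,0\cdots0$ has failed. Then the next bit of $m_v$ is 0. The fourth clause makes its recursive call only if this probe has succeeded. Then the next bit of $m_v$ is 1.

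So $probe$ is called with at most $\ell+1$ distinct words for each node, and each such call is evaluated once. Altogether they make at most $2(\ell+1)$ calls of $ge$ per fact of $D$. Each call of $ge$ leads to at most $\ell+1$ calls of $scan$ for its node. The total time is polynomial. ∎

## 5 A hard game

This section presents a family of games whose values cannot be compared with a threshold by small monotone circuits. We define the games and two families of inputs, then introduce safe positions, and then prove the bound.

### 5.1 The game

Let $r$ be a sufficiently large integer, and let

$$k=r^2,\qquad m=r^7,\qquad M=2^{k-2}.$$

There are *sites* on levels $0,\dots,r+1$. Level 0 has one site, the *root*. Every other level has $k$ sites, numbered $0,\dots,k-1$. The sites of level $r+1$ are *final*. Let $V$ be the set of sites, and $n=|V|\le2r^3$. A *copy* of a site $v$ is a pair $(v,\alpha)$ with $1\le\alpha\le m$.

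Each copy of the root has an *entry weight*. Each pair of copies on consecutive levels has an *edge weight*. Each copy of a final site has an *exit weight*. All weights are $k$-bit numbers.

Player Max begins by choosing a copy of the root. Then, for each further level, Min chooses a site and Max chooses a copy of it. The total of the play is the sum of its entry, edge and exit weights. The arguments of the Boolean function $G_r$ are the $N=O(r^{21})$ bits of the weights. Its value is 1 iff Max can force a total of at least

$$\theta=2M(r+2).$$

**Theorem 5.1.** *For all sufficiently large $r$, every monotone circuit for $G_r$ has size greater than $2^{r-2}$.*

The weights can be assembled from their bits by additions. Backward induction then evaluates the game by min, max and addition. Hence:

**Corollary 5.2.** *The function $G_r$ of $N$ variables is computable in polynomial time, and has monotone real circuits of size $O(N)$. Its monotone circuits have size $2^{\Omega(N^{1/21})}$.*

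### 5.2 Two families of inputs

Let $\Lambda=\{1,\dots,m\}\times\{1,\dots,M\}$ and $\Gamma=\{0,\dots,2M-1\}\times\{0,\dots,k-1\}$.

An element $x$ of $\mathcal X=\Lambda^V$ gives each site $v$ a *chosen copy* $(v,\alpha_v)$ and a number $a_v$. An element $y$ of $\mathcal Y=\Gamma^{V\times\{1,\dots,m\}}$ gives each copy $q$ a pair $(b_q,f_q)$. If $q$ is not on the last level, the site numbered $f_q$ on the next level is its *successor*.

We define inputs $pos(x)$ and $neg(y)$ for $G_r$. In the table, $q$ is a copy of $v$ and $q'$ is a copy of $u$. The middle column applies when the copies involved are chosen by $x$. All other weights of $pos(x)$ are 0.

| weight | in $pos(x)$ | in $neg(y)$ |
|---|---|---|
| entry at $q$ | $2M-a_v$ | $2M-1-b_q$ |
| edge from $q$ to $q'$ | $2M+a_v-a_u$ | $2M+b_q-b_{q'}$ if $u$ is the successor of $q$, otherwise $4M-1$ |
| exit at $q$ | $a_v$ | $low(b_q,f_q)$ |

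All these numbers lie between $0$ and $4M-1=2^k-1$. In $pos(x)$, if Max always takes the chosen copies, the total telescopes to $\theta$. In $neg(y)$, if Min always takes the successor, the total is at most $\theta-1$ by (1). So $G_r(pos(x))=1$ and $G_r(neg(y))=0$.

### 5.3 Safe positions

A *label* assigns elements of $\Lambda$ to some sites. A *cell* assigns elements of $\Gamma$ to some copies. The *density* of a set *over* a label or a cell is the fraction of its extensions, in $\mathcal X$ or $\mathcal Y$ respectively, that belong to the set. Density without qualification is over the empty label or cell.

A nonempty set $X\subseteq\mathcal X$ is *spread over* a label $\xi$ if all its members extend $\xi$, and each extension of $\xi$ by $j$ further sites is extended by at most $(2/|\Lambda|)^j|X|$ of them.

A *position* on a set $I$ of sites consists of a label $(\alpha_v,a_v)_{v\in I}$ and of a cell giving a pair $(b_v,f_v)$ to the copy $(v,\alpha_v)$, for each $v\in I$. We write $d_v=a_v-b_v$, and call the successor of $(v,\alpha_v)$ the successor of $v$. A site of $I$ is *rooted* if the root is in $I$ and leads to this site by successor steps within $I$. A pair $(x,y)$ determines a position on every set of sites.

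**Definition 5.3.** A position on $I$ is *safe* if

- (a) $2-M\le d_v\le1$ for all $v\in I$, and $d_v=1$ if $v$ is the root;
- (b) distinct non-final sites of $I$ have distinct successors, and $d_u=d_v$ whenever $u\in I$ is the successor of $v\in I$;
- (c) $a_v\sqsubseteq low(b_v,f_v)$ for each final $v\in I$;
- (d) each $v\in I$ with $d_v=1$ is rooted.

By (c) and (1), final sites have $d_v\le0$.

Informally, $d_v$ is the lead of Max at $v$. A monotone circuit for $G_r$ has to trace the lead at the root down to a bit set in $pos(x)$ and not in $neg(y)$. We shall see that a gate of a small circuit keeps track of only $r$ sites, too few for a chain through all the levels. Once the chain breaks, we can lower the numbers $a_v$ on the detached part without changing the value of the gate. A real-valued gate could notice this change, but a Boolean gate usually cannot.

**Lemma 5.4.** *Let the position of $(x,y)$ on $K$ be safe. Then each weight that involves only sites of $K$ has values $w$ in $pos(x)$ and $w'$ in $neg(y)$ with $w\sqsubseteq w'$.*

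*Proof.* If some copy involved is not chosen then $w=0$. Otherwise, entry weights are equal by (a). Edge weights are equal by (b), unless all bits of $w'$ are set. Exit weights are covered by (c). ∎

Put $\delta=(2(nm+1))^{-r}$. The next lemma is proved in the appendix. Note that $x$ is chosen before $K$.

**Lemma 5.5 (Extension).** *Consider a safe position on $I$, where $|I|\le r$. Let $X$ be spread over its label, and let $Y\subseteq\mathcal Y$ have density at least $\delta$ over its cell. Then there is an $x\in X$ such that, for every $K\supseteq I$ with $|K|\le3r$, some $y\in Y$ makes the position of $(x,y)$ on $K$ safe.*

### 5.4 Proof of Theorem 5.1

Suppose that a monotone circuit of size at most $2^{r-2}$ computes $G_r$. List its gates, including inputs and constants, so that each comes after its arguments. Append a gate $\top$, the conjunction of the output with itself.

**Discarding exceptional inputs.** We go through the list and discard some elements of $\mathcal X$ and $\mathcal Y$. On coming to a gate $g$, let

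- $X_g$ be the set of those $x$, not yet discarded, for which $g$ is 1 on $pos(x)$;
- $Y_g$ be the set of those $y$, not yet discarded, for which $g$ is 0 on $neg(y)$.

These two sets are not changed later. A label is *good for* $g$ if some subset of $X_g$ is spread over it. For a label $\xi$, a set $U$ of its sites and an integer $\tau\ge1$, let $\xi-\tau U$ be obtained by subtracting $\tau$ from $a_v$ for each $v\in U$. A good label $\xi$ is *lowest* if there is a nonempty $U$ for which no $\xi-\tau U$ is a good label.

At each gate $g\ne\top$ we discard

1. each $x\in X_g$ that extends no good label with at most $r$ sites;
2. each $x$ that extends a lowest label with at most $r$ sites;
3. each $y\in Y_g$ that extends a cell with at most $r$ copies over which $Y_g$ has density less than $\delta$.

We show that each of the three sets has density at most $2^{-r}$.

Let $X^*$ be the first set, and assume that its density $\rho$ is positive. Take a label $\xi$, with the greatest possible number $i$ of sites, over which $X^*$ has density at least $2^i\rho$. (The empty label qualifies.) Over any extension of $\xi$ by $j\ge1$ sites the density is less than $2^{i+j}\rho$, hence less than $2^j$ times that over $\xi$. So the members of $X^*$ extending $\xi$ form a set spread over $\xi$, and $\xi$ is good. By the definition of $X^*$ we have $i>r$. Thus $\rho\le2^{-i}<2^{-r}$.

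For the second set, fix the sites $I$ of the label and the set $U\subseteq I$. Divide the labels on $I$ into lines, on which labels differ by a multiple of $U$. Each line contains at most one label that is lowest on account of $U$. Each line also contains a label with $a_v=1$ for some $v\in U$. So there are at most $r|\Lambda|^{|I|}/M$ lines. There are at most $(2n+1)^r$ pairs $I,U$. Hence the density is at most $(2n+1)^r\,r/M$, which is below $2^{-r}$ for large $r$.

For the third set, the cells on a fixed set of copies partition $\mathcal Y$, so together they account for density at most $\delta$. There are at most $(nm+1)^r$ such sets of copies.

Altogether at most half of $\mathcal X$ and at most half of $\mathcal Y$ are discarded.

**Descending through the circuit.** Call a gate $g$ *reached* if there is a safe position on at most $r$ sites whose label is good for $g$, and over whose cell $Y_g$ has density at least $\delta$.

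The gate $\top$ is reached, by the empty position. Indeed, $X_\top$ and $Y_\top$ have density at least $1/2$, and a set of such density is spread over the empty label.

Next let $g$ be a reached AND or OR gate, with a position on $I$. We show that one of its two arguments is reached. Lemma 5.5 provides an $x\in X_g$. Let $h$ be any argument of $g$ that is 1 on $pos(x)$. As $x$ was not discarded before $g$, it is in $X_h$ and was not discarded at $h$. So there is a set $I_h$ of at most $r$ sites on which the label of $x$ is good for $h$ and not lowest.

Let $K$ be the union of $I$ and the one or two sets $I_h$. The lemma provides a $y\in Y_g$ such that the position of $(x,y)$ on $K$ is safe. Now $g$ is 1 on $pos(x)$ and 0 on $neg(y)$, so the same is true of one of its arguments $h$. Then $y\in Y_h$, and $y$ was not discarded at $h$.

Consider the position of $(x,y)$ on $I_h$, with label $\xi$. The set $Y_h$ has density at least $\delta$ over its cell. The position inherits (a), (b) and (c) from $K$. Let $U$ be the set of its sites that have $d_v=1$ and are not rooted. If $U$ is empty then the position is safe and $h$ is reached.

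Otherwise, since $\xi$ is not lowest, some label $\xi-\tau U$ is good for $h$. Replace $\xi$ by this label, keeping the cell. The sites of $U$ now have $d_v=1-\tau$, where $1\le\tau\le M-1$. We check that the new position is safe.

- Condition (a) holds, as the root is not in $U$.
- For (b), let $v$ and its successor $u$ be in $I_h$, with $d_u=d_v=1$ before the change. As successors are distinct, $u$ is rooted iff $v$ is. So both are in $U$, or neither is.
- Condition (c) is unaffected, as final sites had $d_v\le0$ and are not in $U$.
- Condition (d) holds by the choice of $U$.

So $h$ is reached.

It follows that some input or constant $g$ is reached. A constant is impossible, since one of $X_g,Y_g$ would be empty. So $g$ is a bit of a weight. Apply Lemma 5.5, with $K$ consisting of the sites of the position and the at most two sites of this weight. We obtain $x\in X_g$ and $y\in Y_g$ with a safe position on $K$. The bit $g$ is set in $pos(x)$ and not in $neg(y)$, contrary to Lemma 5.4. ∎

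## 6 Lower bound for unpruned evaluation

The lower bound uses little about variant tabling, so we state it for a wider class of methods.

**Definition 6.1.** A *closure procedure* works with *items*, which are nonempty strings over a fixed finite alphabet. It has finitely many *rules*, each a partial function from pairs of items to items. Given a bound $T$ and two items of length at most $T$, it must be possible, in time polynomial in $T$, to return the result of a rule or to report that it has no result of length at most $T$.

The initial items are the facts of $D$ and an item representing $Q$. The procedure *accepts* when a designated item, depending only on $Q$, is derivable. Its cost is defined as in Df. 2.1.

Variant tabling for a fixed program is a closure procedure. Variables are numbered in the order of their occurrence, unification takes polynomial time, and a rule with one premise ignores its second argument. This remains true if terms are written with all equal subterms shared. It also remains true for any selection rule computed in polynomial time from the item alone. Bottom-up evaluation with elimination of variants is a closure procedure too.

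Let $D_0$ be a set of facts and $F_1,\dots,F_N$ further distinct facts. For $z\in\{0,1\}^N$ put $D_z=D_0\cup\{F_i\mid z_i=1\}$. The following lemma is proved in the appendix.

**Lemma 6.2.** *For each closure procedure there is a constant $c$ with the following property. Let a query $Q$ have cost at most $T$ on every $D_z$, where $T\ge2$ is at least the total length of the initial items for $D_{1\cdots1}$. Then the set of those $z$ for which the procedure accepts is recognized by a monotone circuit of size at most $T^c$.*

**Theorem 6.3.** *There is an $\varepsilon>0$ with the following property. Every closure procedure that accepts exactly the instances with $value(v)\ge t$ has cost at least $2^{\|D\|^\varepsilon}$ on infinitely many instances.*

*Proof.* We represent the game of Section 5 by a network of word length $2k$. A choice of Max becomes a bundle of arcs of weight 0. A choice of Min becomes a tree of forks. Plays end in a leaf. Each weight becomes a chain of $k$ links. Link $j$ has an arc of weight 0, and it also has an arc of weight $2^j$ if bit $j$ of the weight is set.

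The latter arcs are $F_1,\dots,F_N$, and the other facts form $D_0$. Let $Q=ge(v,\theta)$, where $v$ is the starting node. The procedure accepts on $D_z$ iff $G_r(z)=1$.

For an absolute constant $C$ and large $r$, the initial items have total length at most $r^C$. By Lemma 6.2 and Th. 5.1, for every large $r$ the cost on some $D_z$ exceeds $2^{(r-2)/c}$. For large $r$ this is at least $2^{\sqrt r}$, so we may take $\varepsilon=1/(2C)$. ∎

Variant tabling is sound and complete for definite programs [Chen and Warren 1996]. So for a program that solves the network problem it satisfies the assumption of Th. 6.3. This proves Th. 3.3(3).

## 7 Related work

**Pruning.** Drabent [2016; 2017] shows how to prove that pruning preserves completeness. Debray and Warren [1990] argue that common uses of the cut can be left to a compiler. Neither line of work bounds the cost of all programs for a specification. A precedent for a bound of this form is the comparison of pure and impure Lisp by Pippenger [1997].

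**Tabling.** Df. 2.1 follows Earley deduction [Pereira and Warren 1983], OLDT [Tamaki and Sato 1986] and SLG resolution [Chen and Warren 1996]. Early completion is described by Sagonas and Swift [1998], and answer subsumption w.r.t. a partial order by Swift and Warren [2010]. The order used here is the instance ordering of terms, so no aggregation or built-in arithmetic is involved. Tekle and Liu [2011] compare subsumptive tabling with other methods on a given Datalog program. In Th. 3.3 the slower method may use any program.

**Programs and monotone circuits.** Afrati et al. [1995] translate Datalog into monotone circuits to obtain inexpressibility results. Lemma 6.2 extends their idea to items of unbounded length and to evaluation that stops at the first answer. Bessiere et al. [2009] use monotone circuits to limit decompositions of constraints.

**Real circuits.** Pudlák [1997] extended exponential lower bounds to monotone real circuits. Rosenbloom [1997] showed that they compute every slice function in linear size, which separates them from Boolean circuits by counting. De Rezende et al. [2020] gave an explicit separation for formulas. Large weights alone are not enough for Th. 5.1, as every weighted threshold function has polynomial-size monotone circuits [Beimel and Weinreb 2006].

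**The proof method.** Discarding exceptional inputs and descending through a circuit is the scheme of Garg et al. [2020]. Spread sets come from Göös et al. [2016]. Lemma 5.5 adapts the full range lemma of Lovett et al. [2022]. Letting a chain from the root grow until a link is forgotten follows Thapen [2016]. The new ingredient is the shift along a line of labels. It is valid for Boolean gates only, whereas the lifting theorem of Garg et al. covers real gates too.

## 8 Remarks

**Approximate specifications.** The least Herbrand model of SUB contains atoms $val(v,z)$ in which $z$ is not a list of bits. Such atoms are what approximate specifications are meant to tolerate, and here they are indispensable. If all answers in the tables of a program are ground, answer subsumption removes nothing and Th. 3.3(3) applies. So a program that solves the network problem in polynomial time by answer subsumption alone must compute non-ground answers. In particular, restricting $E$ to bits in the facts for $step$ makes SUB exponential.

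**Scope of the lower bound.** It matters that the network is given as facts, whose absence a definite program cannot test. If the network is passed as a ground term over a fixed alphabet, a definite program can simulate any algorithm. The lower bound does not cover negation, the cut, or selection rules that inspect the facts. We have not tried to optimize the exponents.

**Future work.** We do not know whether subsumption of calls alone gives a similar speed-up. Nor do we have a lower bound for pruned tabling. A natural candidate is bipartite matching, which needs monotone circuits of exponential size [Cavalar et al. 2025]. By Th. 3.3 and Th. 5.1, such a bound cannot be obtained by a general polynomial translation of pruned tabling into monotone circuits.

## 9 Conclusions

Answer subsumption and early completion leave the meaning of every program unchanged, and so may be taken for implementation details. For the network problem, either of them decides whether a polynomial-time definite program exists at all, compared with unpruned variant tabling. The reason is that they let a program compare long numbers that depend monotonically on its input. In a game with many alternations, Boolean monotone computation cannot do so efficiently.

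## Appendix. Proofs

### A.1 Proof of Lemma 5.5

We use Janson's inequality [Janson et al. 2000, Th. 2.14]. Let $Z$ be a random subset of a finite set, containing each element independently with probability $p$. Let $T_1,\dots,T_s$ be nonempty subsets, and put

$$\mu=\sum_i p^{|T_i|},\qquad \Delta=\sum_{(i,j):\ T_i\cap T_j\ne\emptyset}p^{|T_i\cup T_j|},$$

where the pairs are ordered and $i=j$ is allowed. Then $Z$ includes no $T_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.

**Prescribing the differences.** Let $J=V\setminus I$. For $u\in J$ put $d_u=1$ if $u$ is the root, $d_u=d_v$ if $u$ is the successor of some $v\in I$, and $d_u=0$ otherwise. By (b) this is well defined. By (a), $a-d_u\in\{0,\dots,2M-1\}$ whenever $1\le a\le M$. We may assume that all members of $Y$ extend the cell of the position.

*Claim.* There is an $x=(\alpha_v,a_v)_{v\in V}$ in $X$ such that, for every $f\in\{0,\dots,k-1\}^J$, some $y\in Y$ gives the pair $(a_u-d_u,f_u)$ to the copy $(u,\alpha_u)$ for all $u\in J$.

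Suppose not, and choose for each $x\in X$ an $f^x$ for which no such $y$ exists. Let $R$ be the set of copies outside the cell, and let

$$T_x=\{\,((u,\alpha_u),(a_u-d_u,f^x_u))\mid u\in J\,\}\subseteq R\times\Gamma.$$

View an extension of the cell as a subset of $R\times\Gamma$. No member of $Y$ includes any $T_x$. So a uniformly random extension includes none with probability at least $\delta$.

Let $Z$ contain each element of $R\times\Gamma$ independently with probability $p=1/|\Gamma|$. Then $Z$ too includes no $T_x$ with probability at least $\delta$. To see this, pass from one distribution to the other one copy $q$ at a time, as in McDiarmid [1980]. Fix the outcome at all other copies. Each $T_x$ has at most one element with first component $q$. So either some $T_x$ is already included, or there is a set $\Gamma'\subseteq\Gamma$ such that some $T_x$ is included iff some $(q,\gamma)$ with $\gamma\in\Gamma'$ is present. This event has probability $p|\Gamma'|$ for a uniform value, and at most $p|\Gamma'|$ for independent choices.

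If $T_x$ and $T_{x'}$ share their elements for a set $J'$ of sites, then $x$ and $x'$ agree on $J'$. For given $x$ and $J'$ there are at most $(2/|\Lambda|)^{|J'|}|X|$ such $x'$, since $X$ is spread. We have $\mu=|X|p^{|J|}$ and $2/(p|\Lambda|)=4k/m$. Hence, for large $r$,

$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne J'\subseteq J}\Big(\frac{4k}m\Big)^{|J'|}\le\Big(1+\frac{4k}m\Big)^n-1\le\frac{8kn}m\le\frac{16}{r^2}.$$

Janson's inequality gives $\delta\le\exp(-r^2/32)$. But $\ln(1/\delta)=O(r\log r)$, a contradiction for large $r$. The claim follows.

**Choosing the successors.** Take $x$ from the claim, and let $K\supseteq I$ with $|K|\le3r$. For the non-final sites of $K\setminus I$, choose successors one by one, outside $K$ and distinct from all successors determined so far, including those of the sites of $I$. This is possible as $k>6r$.

By (d), a site $v\in I$ with $d_v=1$ is on a level below $r$. So a site $u\in J$ with $d_u=1$ is on a level at most $r$, and is not final. Thus each final $u\in K\setminus I$ has $a_u\le a_u-d_u<2^{k-1}$. By (1) we can choose $f_u<k$ with $a_u\sqsubseteq low(a_u-d_u,f_u)$.

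Choose the remaining $f_u$ arbitrarily, and take $y$ from the claim. The position of $(x,y)$ on $K$ extends the given one. Conditions (a) and (d) hold by the choice of the $d_u$, and (c) by the choice of the $f_u$. For (b), successors are distinct, a successor in $K$ of a site of $I$ has the right difference, and the successors of the other sites lie outside $K$. ∎

### A.2 Proof of Lemma 6.2

Encode the items of length at most $T$ injectively by strings of $L=O(T)$ bits. We may assume that the designated item is among them, as otherwise the procedure accepts on no $D_z$. Choose $s$ with $T^2\le2^s<2T^2$. For each linear map $h\colon\mathbb F_2^L\to\mathbb F_2^s$ we build a monotone circuit $C_h$.

The circuit has $2^s$ *registers*. A register has $2L$ wires, one for each bit position and each bit value. It *holds* an item if the $L$ wires of the code of this item are on. To *write* an item means to switch these wires on in the register addressed by $h$ of its code.

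Initially the circuit writes the item for $Q$ and the facts of $D_0$, and it writes $F_i$ if $z_i=1$. Then it performs $T$ rounds, in which wires that are on stay on. For each rule there is a Boolean circuit of size polynomial in $T$ which, given the codes of two items, outputs the wires to be switched on by writing the result. It outputs none if there is no result of length at most $T$. Pushing negations to the inputs makes it a monotone circuit in the wires of two registers. A round applies this circuit, for each rule, to each pair of registers, under the monotone condition that both have some wire on. The output of $C_h$ tells whether the designated item is held in its register at the end. The size of $C_h$ is polynomial in $T$.

Suppose that the procedure accepts on $D_z$. Then there is a derivation of at most $T$ items, each of length at most $T$. By induction, after $j$ rounds each of its first $j$ items is held in its register. Additional wires do no harm, since the circuit is monotone. So $C_h(z)=1$ for every $h$.

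Suppose that it does not accept. Then at most $T$ items are derivable, each of length at most $T$. A uniformly random $h$ is injective on their codes with probability at least $1-\binom T2 2^{-s}\ge1/2$. For such an $h$, by induction, each register either has no wire on, or has on exactly the wires of the derivable item addressed to it. So $C_h(z)=0$.

Take the conjunction of $N+1$ circuits $C_h$ with independent random maps. It errs on a given $z$ with probability at most $2^{-N-1}$. So some choice of the maps is right for all $z$. As $N\le T$, the size is polynomial in $T$. ∎
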